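# Flip, Add, Poissonize: A Short Proof of the Regret Bound for Linearized DPO with Noisy Routed Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Ma and Wang (2026) bound the clean regret of Direct Preference Optimization (DPO) when comparisons are routed to noisy annotators, assuming independent observations and bounded linear scores. The difficult term in such a bound is the dimension-free sampling error, which is usually controlled by symmetrization and the Rademacher contraction lemma. We prove their Theorem 1 in full without either tool. The proof compares two maximizers whose samples differ by one observation, then averages over a Poisson sample size. It gives explicit constants and shows that the theorem's additional hypothesis on the bias always holds. The same estimate covers DPO with a correctly specified posterior correction. There we obtain the inequality of their Theorem 2, with a constant of our own, whenever the routing variance is positive.

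## 1 Introduction

### 1.1 Motivation and Challenge

When DPO (Rafailov et al., 2023) is trained on imperfect labels, its error has two sources: the labels shift the population objective, and the sample only approximates that objective. Theorem 1 of Xie et al. (2026) quantifies both for bounded linear scores. In the notation recalled below, it states that

$$
\mathbb E[\mathrm{Reg}(\hat\theta_q)]\le \mathrm{Bias}(q)+C\,\bar\varepsilon(q)+O\!\left(\frac{\beta BR_\Delta}{\sqrt n}\right). \tag{1}
$$

If also $\mathrm{Bias}(q)\le M\bar\varepsilon(q)$, the first two terms merge into $M'\bar\varepsilon(q)$. We take this as the main theorem, and treat their bound for posterior correction as its companion.

The difficulty lies in the last term, which contains no dimension, logarithm or curvature constant. The shortest earlier route we know passes through two lemmas. Symmetrization introduces a second sample and $n$ random signs. Contraction then removes the loss function by an induction over the observations. Our aim is to dispense with both.

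### 1.2 Solution and Contribution

The argument has three ingredients. (i) **Flipping a label** changes the logistic loss by a linear function of the parameter. (ii) **Adding an observation** cannot decrease an optimizer's margin on that observation. (iii) **A Poisson sample size** turns this one-observation inequality into a comparison of sample and population risks. What remains is the second moment of a sum of vectors.

This yields the following.

1. We prove (1) under its original assumption, with $C=2\beta BR_\Delta$ and sampling term $2\beta BR_\Delta/\sqrt n$. The term $\mathrm{Bias}(q)$ can be deleted. No result of Xie et al. or of empirical process theory is used.

2. For a correctly specified posterior, we obtain the same sampling term with no noise term. Their Theorem 2 inequality follows when the routing variance is positive. That theorem invokes an Assumption 3 which is absent from the text available to us, so we do not claim to recover its particular constant.

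Appendix A credits the ingredients and compares the argument with earlier proofs.

## 2 Preliminaries and Problem Setup

Section 2.1 defines the clean objective, and Section 2.2 describes the observed labels.

### 2.1 Pairwise preferences and the logistic loss

A comparison $Z$ has a clean label $L^*\in\{-1,+1\}$, with $\eta(Z)=\mathbb P(L^*=1\mid Z)$. A parameter $\theta\in\Theta\subset\mathbb R^d$ gives it the DPO score $u_\theta(Z)$. With $\sigma$ the sigmoid, write $f(t)=-\log\sigma(t)=\log(1+e^{-t})$. This function is strictly decreasing and 1-Lipschitz, and it satisfies the *flip identity*

$$
f(-t)=f(t)+t. \tag{2}
$$

The clean risk is $R^*(\theta)=\mathbb E f(L^*u_\theta(Z))$. It has minimizer $\theta^*$, and $\mathrm{Reg}(\theta)=R^*(\theta)-R^*(\theta^*)$. All minimizers are over $\Theta$. They are taken to exist and be measurable, but need not be unique.

### 2.2 Annotators and routing

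Given $Z$, an annotator $A$ is drawn from $q(\cdot\mid Z)$ independently of the labels. Annotator $k$ reports $L_k$, which reverses $L^*$ with probability $\varepsilon_k(Z)$ whatever its sign. We observe $n$ independent copies of $(Z,A,\widetilde L)$, where $\widetilde L=L_A$. The average noise rate is

$$
\bar\varepsilon(q)=\mathbb E[\varepsilon_A(Z)]=\mathbb P(\widetilde L\ne L^*).
$$

Standard DPO returns a minimizer $\hat\theta_q$ of $\widehat R_q(\theta)=\frac1n\sum_i f(\widetilde L_iu_\theta(Z_i))$. Let $\theta_q$ minimize $R_q=\mathbb E\widehat R_q$, and put $\mathrm{Bias}(q)=\mathrm{Reg}(\theta_q)$.

## 3 Method

This section proves the estimate behind both regret bounds. Section 3.1 gives a deterministic inequality, and Section 3.2 averages it.

**Proposition 1** (Uniform deviation)**.** *Let $S,S_1,S_2,\dots$ be i.i.d. bounded vectors in $\mathbb R^d$ with $\mathbb E\|S\|^2=s^2$, and let $\|\theta\|\le B$ on $\Theta$. For every $n\ge1$,*

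$$
\mathbb E\sup_{\theta\in\Theta}\Big[\mathbb E f(\langle\theta,S\rangle)-\frac1n\sum_{i=1}^nf(\langle\theta,S_i\rangle)\Big]\le\frac{2Bs}{\sqrt n}.
$$

By continuity and monotone convergence along a countable dense subset, we may take $\Theta$ finite. We may also replace $f$ by $g=f-\log2$, which still satisfies (2) and has $|g(t)|\le|t|$.

### 3.1 Adding one observation

Keep $n$ fixed, and for $m\ge0$ define

$$
D_m(\theta)=n\,\mathbb E g(\langle\theta,S\rangle)-\sum_{i=1}^m g(\langle\theta,S_i\rangle).
$$

We must show that $\mathbb E\max D_n\le2Bs\sqrt n$. Let $\theta_m$ be the first maximizer of $D_m$ in a fixed ordering of $\Theta$. It is a symmetric function of $S_1,\dots,S_m$.

Add the inequalities $D_m(\theta_m)\ge D_m(\theta_{m+1})$ and $D_{m+1}(\theta_{m+1})\ge D_{m+1}(\theta_m)$. Everything cancels except the new observation:

$$
g(\langle\theta_{m+1},S_{m+1}\rangle)\le g(\langle\theta_m,S_{m+1}\rangle).
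$$

Since $g$ is strictly decreasing, $\langle\theta_{m+1},S_{m+1}\rangle\ge\langle\theta_m,S_{m+1}\rangle$. The flipped loss $h(\theta,x)=g(-\langle\theta,x\rangle)$ therefore satisfies

$$
h(\theta_{m+1},S_{m+1})\ge h(\theta_m,S_{m+1}). \tag{3}
$$

### 3.2 Averaging over a Poisson sample size

Let $N$ be Poisson with mean $n$, independent of the vectors. Its probabilities obey $(m+1)p_{m+1}=np_m$. Using in turn the symmetry of $\theta_{m+1}$, inequality (3), and the independence of $S_{m+1}$ from $\theta_m$, we get

$$
\begin{aligned}
\mathbb E\sum_{i=1}^N h(\theta_N,S_i)
&=\sum_{m\ge0}(m+1)p_{m+1}\,\mathbb E h(\theta_{m+1},S_{m+1})\\
&\ge n\sum_{m\ge0}p_m\,\mathbb E h(\theta_m,S_{m+1})
=n\,\mathbb E h(\theta_N,S).
\end{aligned}
$$

By (2), $h(\theta,x)=g(\langle\theta,x\rangle)+\langle\theta,x\rangle$. Substituting this and rearranging gives

$$
\mathbb E D_N(\theta_N)\le\mathbb E\Big\langle\theta_N,\ \sum_{i=1}^N S_i-n\,\mathbb ES\Big\rangle\le Bs\sqrt n. \tag{4}
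$$

The last step is Cauchy–Schwarz, since conditioning on $N$ shows that

$$
\mathbb E\Big\|\sum_{i=1}^N S_i-n\,\mathbb ES\Big\|^2=\mathbb E[N]\,\mathbb E\|S-\mathbb ES\|^2+\mathrm{Var}(N)\,\|\mathbb ES\|^2=ns^2.
$$

Finally, $D_n$ and $D_N$ differ by $|N-n|$ terms, each of size at most $B\|S_i\|$. Since $\mathbb E|N-n|\le\sqrt n$,

$$
\mathbb E\max D_n\le\mathbb E D_N(\theta_N)+B\,\mathbb E\|S\|\,\mathbb E|N-n|\le2Bs\sqrt n.
$$

This proves Proposition 1. ∎

## 4 Theoretical Investigation

Section 4.1 applies Proposition 1 to standard DPO, and Section 4.2 applies it to posterior correction. The short deductions are in Appendix B.

### 4.1 Regret of standard DPO

We use the same assumption as Xie et al.

**Assumption 1** (Bounded linear scores)**.** *The score is $u_\theta(Z)=\langle\theta,W\rangle$, where $W=\beta\Delta\phi(Z)$ for a temperature $\beta>0$ and a feature difference $\Delta\phi$. Moreover, $\|\theta\|\le B$ on $\Theta$ and $\|\Delta\phi(Z)\|\le R_\Delta$ almost surely.*

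From now on $s^2=\mathbb E\|W\|^2$, so that $s\le\beta R_\Delta$.

**Theorem 1.** *Under Assumption 1, for every routing policy $q$ and every $n\ge1$,*

$$
\mathbb E[\mathrm{Reg}(\hat\theta_q)]\le2\beta BR_\Delta\Big(\bar\varepsilon(q)+\frac1{\sqrt n}\Big),
\qquad
0\le\mathrm{Bias}(q)\le2\beta BR_\Delta\,\bar\varepsilon(q).
$$

Because the bias is nonnegative, the first inequality implies (1). It also gives the merged form with $M'=2\beta BR_\Delta$, without a hypothesis on the bias. The constant $C$ is left unspecified in (1). Appendix C shows that its order $\beta BR_\Delta$ cannot be reduced in general.

### 4.2 Regret after posterior correction

Let $\gamma_k(z,l)=\mathbb P(L^*=1\mid Z=z,A=k,\widetilde L=l)$ be the true posterior. Written as a quantity to be minimized, the corrected loss is

$$
\ell_k^{\mathrm{post}}(\theta;Z,l)=\gamma_kf(u_\theta)+(1-\gamma_k)f(-u_\theta)=f(-u_\theta)-\gamma_ku_\theta, \tag{5}
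$$

where the second equality is (2). Denote its sample average by $\widehat R_q^{\mathrm{post}}$, its mean by $R_q^{\mathrm{post}}$, and an empirical minimizer by $\hat\theta_q^{\mathrm{post}}$.

The gradient of (5) is $(\sigma(u_\theta)-\gamma_k)W$. Its variance given $Z$, meaning the trace of its covariance, does not depend on $\theta$. The local gradient variance $V^{\mathrm{loc}}_{\mathrm{post}}(q)$ of Xie et al. therefore equals

$$
V(q)=\mathbb E\Big[\|W\|^2\sum_kq(k\mid Z)\,v_k(Z)\Big],\qquad v_k(Z)=\mathrm{Var}\big(\gamma_k(Z,L_k)\mid Z\big).
$$

**Theorem 2.** *Under Assumption 1 and with the true posterior, $R_q^{\mathrm{post}}=R^*$, and the following hold for every $n\ge1$.*

*(a) For every $q$, $\ \mathbb E[\mathrm{Reg}(\hat\theta_q^{\mathrm{post}})]\le2Bs/\sqrt n$.*

*(b) For every $q$ with $V(q)\ge v>0$,*

$$
\mathbb E[\mathrm{Reg}(\hat\theta_q^{\mathrm{post}})]\le C_s\sqrt{V(q)/n}, \tag{6}
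$$

*where $C_s=2Bs/\sqrt v$. If $\eta(1-\eta)\ge\kappa>0$ and $|1-2\varepsilon_k|\ge c>0$ almost surely for all $k$, then (6) holds for every $q$ with $C_s=B/(c\kappa)$.*

*(c) For every $q$, $\ \mathbb E[\mathrm{Reg}(\hat\theta_q^{\mathrm{post}})]\le B\sqrt{V(q)/n}+G_n$, where $G_n\le2Bs/\sqrt n$ does not depend on $q$.*

Part (a) shows that exact correction removes the noise term under any routing. Part (b) is a rescaling of (a) into the form stated by Xie et al. Part (c) separates the contribution of routing from that of sampling the comparisons. Some condition beyond Assumption 1 is needed for (6), which can fail when $V(q)=0$ (Appendix C).

## 5 Discussion

The flip identity controls both terms of the main bound. It makes the effect of label noise linear in the parameter. Combined with (3), it also bounds the sampling error by the linear expression in (4). Neither curvature of the loss nor convexity of $\Theta$ is needed.

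There are limits to what is shown. Inequality (3) uses monotonicity of the loss, whereas the contraction lemma covers all Lipschitz losses. Theorem 2 assumes the exact posterior, and we could not compare its conditions with Assumption 3 of Xie et al. Their results on annotator reliability concern a separate problem and are not treated here.

## References

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

Kac, M. (1949). On deviations between theoretical and empirical distributions. *Proceedings of the National Academy of Sciences*, 35:252–257.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860.

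Mukherjee, S., Niyogi, P., Poggio, T., and Rifkin, R. (2006). Learning theory: Stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 25:161–193.

Nakakita, S. (2024). Dimension-free uniform concentration bound for logistic regression. *arXiv preprint arXiv:2405.18055*.

Patrini, G., Nielsen, F., Nock, R., and Carioni, M. (2016). Loss factorization, weakly supervised learning and label noise robustness. *arXiv preprint arXiv:1602.02450*.

Rafailov, R., Sharma, A., Mitchell, E., Manning, C. D., Ermon, S., and Finn, C. (2023). Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems*.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

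Wills, J., Li, Y., Ying, Y., and Zhou, D.-X. (2026). Statistical learning theory for direct preference optimization. *arXiv preprint arXiv:2610.25856*.

Xie, Z., Ma, X., and Wang, J. (2026). Correct, route, calibrate: Efficient preference optimization from noisy, heterogeneous human feedback. In *Advances in Neural Information Processing Systems*.

Yang, C., Xu, W., and Lai, L. (2026). Efficient preference poisoning attack on offline RLHF. *arXiv preprint arXiv:2605.02495*.

## A Related Work

**Dimension-free deviation bounds.** Proposition 1 is a known inequality. Its usual proof combines symmetrization, contraction and a second-moment bound (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002; Meir and Zhang, 2003). The most economical version we know is Lemmas 26.2, 26.9 and 26.10 of Shalev-Shwartz and Ben-David (2014), which give the same constant 2. This is our point of comparison, since the text of Xie et al. available to us contains no proofs. Rademacher averages also enter the PAC-Bayes analysis of Nakakita (2024) and the DPO bounds of Wills et al. (2026).

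Section 3 keeps only the second-moment bound. The second sample and the random signs give way to one integer $N$ and an index shift, at the cost of the one-line return from $N$ to $n$. The induction over observations gives way to (3). Each step of that induction also compares two maximizers, but here the comparison is made once, with no intermediate processes.

**Label flips.** Identity (2) is classical. Patrini et al. (2016) use it to isolate the labels in a linear term and to bound the effect of class-dependent noise. Our treatment of the noise term is their idea applied to routed, instance-dependent flips. Yang et al. (2026) use the corresponding gradient identity for log-linear DPO.

**Stability and Poisson sampling.** That adding an example cannot raise an empirical minimizer's loss on it is familiar from stability theory (Mukherjee et al., 2006). Poisson sample sizes go back at least to Kac (1949). The index shift in Section 3.2 is an elementary case of the Mecke equation (Last and Penrose, 2017, Theorem 4.1).

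**Summary.** Each ingredient is known. The contribution is to apply the one-observation comparison to the maximizer of the deviation and to average the *flipped* loss, which yields (4) directly. We have not seen this proof elsewhere.

## B Proofs of the Theorems

If $\hat\theta$ minimizes a random function $\widehat R$ with mean $R$, then $\widehat R(\hat\theta)\le\widehat R(\theta^*)$. Since $\theta^*$ is deterministic,

$$
\mathbb E R(\hat\theta)-R(\theta^*)=\mathbb E\big[R(\hat\theta)-\widehat R(\theta^*)\big]\le\mathbb E\sup_\Theta(R-\widehat R). \tag{7}
$$

**Proof of Theorem 1.** By (2), $R_q(\theta)=R^*(\theta)+\langle\theta,b\rangle$, where $b=\mathbb E[\mathbf 1\{\widetilde L\ne L^*\}L^*W]$ has norm at most $\beta R_\Delta\bar\varepsilon(q)$. Hence every $\theta\in\Theta$ satisfies

$$
\mathrm{Reg}(\theta)\le\big[R_q(\theta)-R_q(\theta^*)\big]+2\beta BR_\Delta\,\bar\varepsilon(q).
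$$

At $\theta=\hat\theta_q$, the bracket has mean at most $2Bs/\sqrt n$, by (7) and Proposition 1 with $S=\widetilde LW$. At $\theta=\theta_q$, the bracket is nonpositive. Finally, $\mathrm{Bias}(q)\ge0$ because $\theta^*$ minimizes $R^*$. ∎

**Proof of Theorem 2.** Let $\widehat R^*(\theta)=\frac1n\sum_if(L_i^*u_\theta(Z_i))$. By (5), $\widehat R_q^{\mathrm{post}}$ is the conditional expectation of $\widehat R^*$ given the observed data. Thus $R_q^{\mathrm{post}}=R^*$.

(a) Apply (7), conditional Jensen, and Proposition 1 with $S=L^*W$:

$$
\mathbb E[\mathrm{Reg}(\hat\theta_q^{\mathrm{post}})]\le\mathbb E\sup_\Theta(R^*-\widehat R_q^{\mathrm{post}})\le\mathbb E\sup_\Theta(R^*-\widehat R^*)\le\frac{2Bs}{\sqrt n}.
$$

(b) The first claim follows from (a) and $V(q)/v\ge1$. For the second, put $r=\mathbb P(L_k=1\mid Z)$, which lies in $(0,1)$ because $\eta$ does. Bayes' rule gives

$$
\gamma_k(Z,1)-\gamma_k(Z,-1)=\frac{\eta(1-\varepsilon_k)}{r}-\frac{\eta\varepsilon_k}{1-r}=\frac{\eta(1-\eta)(1-2\varepsilon_k)}{r(1-r)}.
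$$

The variance $v_k$ is $r(1-r)$ times the square of this difference, so $v_k\ge4c^2\kappa^2$. Hence $\sqrt{V(q)}\ge2c\kappa s$, and (a) gives the claim.

(c) Put $\bar R=\mathbb E[\widehat R^*\mid Z_1,\dots,Z_n]$ and $G_n=\mathbb E\sup_\Theta(R^*-\bar R)$. This quantity does not involve $q$, and $G_n\le2Bs/\sqrt n$ by Jensen as in (a). By (5),

$$
\widehat R_q^{\mathrm{post}}(\theta)=\bar R(\theta)-\langle\theta,\xi\rangle,\qquad
\xi=\frac1n\sum_i\big(\gamma_{A_i}(Z_i,\widetilde L_i)-\eta(Z_i)\big)W_i.
$$

Since $\mathbb E[\gamma_A(Z,\widetilde L)\mid Z,A]=\eta(Z)$, the independent summands are centered and $\mathbb E\|\xi\|^2=V(q)/n$. By (7), the expected regret is at most $G_n+B\,\mathbb E\|\xi\|\le G_n+B\sqrt{V(q)/n}$. ∎

## C Additional Details on the Constants

Neither example is used in the proofs. In both, $\beta=R_\Delta=1$ and $\Theta$ is the ball of radius $B$.

**The noise coefficient must grow with $B$.** In $\mathbb R^2$, let $W=e_2$ with probability $p\in(0,1)$ and $W=e_1$ otherwise. Let $L^*=-1$, and flip it with probability $1-e^{-B}$. Fix $n$ and $p$, and let $B\to\infty$.

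At $B(1,1)/\sqrt2$ the noisy risk is $O(e^{-B/\sqrt2})$, so both coordinates of $\theta_q$ are at least $B/\sqrt2-O(1)$. The norm constraint then forces $\theta_q/B\to(1,1)/\sqrt2$, and so $R^*(\theta_q)/B\to1/\sqrt2$.

With probability tending to $(1-p)^n$, every observation has $W_i=e_1$ and $\widetilde L_i=1$. In that event $\hat\theta_q=Be_1$ and $R^*(\hat\theta_q)\ge(1-p)B$. Since $R^*\ge0$,

$$
\liminf_{B\to\infty}\frac{\mathbb E[\mathrm{Reg}(\hat\theta_q)]-\mathrm{Bias}(q)}{B}\ge(1-p)^{n+1}-\frac1{\sqrt2}.
$$

Given any absolute constant in the last term of (1), choose $n$ so that this term is at most $B/8$. Then choose $p$ so that the right side above exceeds $1/4$. For large $B$, (1) requires $C\ge B/8$.

**Inequality (6) can fail at zero variance.** In $\mathbb R$, let $W=\pm1$ with equal probability and let $L^*=1$. The posterior is identically 1, so $V(q)=0$. The risk $R^*(\theta)=\frac12(f(\theta)+f(-\theta))$ is minimized only at 0. With probability $2^{-n}$ all $W_i$ equal 1, and then $\hat\theta_q^{\mathrm{post}}=B$. The expected regret is therefore positive for every $n$.
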